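\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cV}{\mathcal V}
\newcommand{\err}{\mathrm{err}_n}
\newcommand{\bt}{\bar\theta}
\newcommand{\wt}{\widetilde\theta}
\newcommand{\hL}{\widehat\Lambda}
\newcommand{\hU}{\widehat U}

\title{Membership Profile Estimation in Networks under an Arbitrary Edge Privacy Constraint}
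\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, the minimax risk of estimating membership profiles in the Degree Corrected Mixed Membership model when every edge indicator is released under an arbitrary local privacy constraint. The constraint enters the rate through a single information function. We compute this function for pure and approximate differential privacy at every budget, and for Gaussian and R\'enyi privacy. Chakraborty, Chatterjee and Nandy treated pure privacy with a bounded budget and left a gap of $\log n$. We close that gap, with constants that do not depend on the number of communities. Outside their regime the rate changes polynomially. With heavy-tailed degrees, intermediate budgets give a risk that is polynomially larger than the sum of the known private and non-private rates. Under R\'enyi privacy of order $\alpha$, the sparsity exponent is $\min(\alpha,2)$, and symmetric edge flipping is polynomially suboptimal for $\alpha<2$. The rates are attained in polynomial time.
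\end{abstract}

\section{Introduction}

Mixed membership models describe networks whose nodes belong to several communities at once \cite{ABFX,JKL}. In many applications the edges are confidential and must be randomized before an analyst sees them. This paper asks how much accuracy is lost, and how the answer depends on the privacy guarantee.

We observe a graph on $n$ nodes with $K\ge2$ communities. Node $i$ has a degree parameter $\theta_i>0$ and a membership profile $\pi_i$, which is a probability vector in $\R^K$. The indicators $A_{ij}$, $i<j$, are independent, with
\begin{equation}\label{eq:model}
\P(A_{ij}=1)=\Omega_{ij},\qquad \Omega=XBX^\top .
\end{equation}
Here $X$ has rows $x_i=\theta_i\pi_i$, and $B$ is symmetric with unit diagonal. The target is the matrix $\Pi$ with rows $\pi_i$. The loss is
\[
\cL(\widehat\Pi,\Pi)=\min_{\mathsf S}\frac1n\sum_{i=1}^n\|\mathsf S\widehat\pi_i-\pi_i\|_1 ,
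\]
where $\mathsf S$ ranges over permutation matrices.

Chakraborty, Chatterjee and Nandy \cite{CCN} studied this problem for mechanisms that act on each entry separately and are $\varepsilon$-differentially private, with $\varepsilon$ at most a constant $\varepsilon_0$. Let $\wt=\|\theta\|/\sqrt n$, let $F_n$ be the empirical distribution of the ratios $\theta_i/\wt$, and let $\beta$ be the order of the smallest singular value of $B$. Put
\[
\err=\frac{K^{3/2}}{\beta\sqrt n\,\wt^2}\cdot\frac{e^\varepsilon+1}{e^\varepsilon-1}.
\]
Their Theorems 2.1 and 3.2 place the minimax risk between
\begin{equation}\label{eq:old}
c\int\min\Big\{\frac{\err}{t\wedge1},1\Big\}dF_n(t)
\qquad\text{and}\qquad
C_K\int\min\Big\{\frac{\err\log n}{t\wedge1},1\Big\}dF_n(t).
\end{equation}
The lower bound requires a shape condition on $F_n$. The upper bound is achieved by their algorithm PriME, and its constant may depend on $K$.

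These bounds do not describe the passage to the non-private problem, whose rate for equal degrees scales as $\wt^{-1}$ instead of $\wt^{-2}$. They also do not cover other privacy definitions. We treat all of these cases in one theorem.

\subsection{Related Literature and our contributions}

Without privacy, Jin, Ke and Luo \cite{JKL} introduced Mixed-SCORE, and Jin and Ke \cite{JK} proved a lower bound. Ke and Wang \cite{KW} found the rate under severe degree heterogeneity up to a factor $\sqrt{\log n}$. Spectral clustering after edge flipping was analyzed in \cite{HSN}. Recent minimax results for other private network problems include \cite{MN} for $\beta$-models and \cite{KZ} for node-private block models. The closest work to ours is \cite{CCN}.

For independent samples, local minimax theory begins with \cite{DJW}, and R\'enyi-type local constraints appear in \cite{DR}. The Fisher information of private channels is bounded in \cite{BCO} and optimized in \cite{St}. We adopt that point of view.

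Our contributions are as follows.
\begin{enumerate}
\item \emph{The rate for every constraint.} Theorems \ref{thm:lower} and \ref{thm:upper} give matching bounds for any class of edge channels. They impose no shape condition on the degrees, and their constants do not depend on $K$.
\item \emph{The gap in \eqref{eq:old}.} Corollary \ref{cor:prime} closes it. For comparable degrees and $K\ge3$, the risk has order $\min\{1,\err(1+\sqrt{\log n}/K)\}$. Theorem \ref{thm:free} attains this rate without knowledge of $\theta$.
\item \emph{Polynomially different regimes.} Section \ref{sec:examples} identifies the budget at which pure privacy becomes free, and an intermediate regime for heavy-tailed degrees. It also shows that the sparsity exponent changes at R\'enyi order $2$.
\end{enumerate}

The main difficulty is that the information in a released edge is a nonlinear function of $\theta_i\theta_j$. In both known regimes this function factorizes, so one diagonal normalization serves all nodes. In general each node needs its own weights. We use an instrumental regression that allows such weights while keeping all estimates in one coordinate system.

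We borrow several tools. The simplex geometry and the rescaling by the unit diagonal come from \cite{JKL}, the ratio normalization from \cite{Jin}, and the regularization of small degrees from \cite{KW}. We also use node splitting as in \cite{LZ} and the leave-one-out idea of \cite{AFWZ}. Our vertex search is a variant of the greedy methods of \cite{GV,Gi}. The first lower bound construction adapts those of \cite{JK,KW,CCN}, and the second uses the mixture method of \cite{IS}.

\subsection{Paper Organization}
Section \ref{sec:price} defines the problem and states the lower bound. Section \ref{sec:method} gives the mechanism, the estimator and the upper bounds. Section \ref{sec:examples} works out examples, and Section \ref{sec:disc} discusses limitations. The appendices contain the remaining proofs.

\subsection{Notations and Assumptions}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $M_{i*}$ and $M_{*j}$ for rows and columns, $e_k$ for basis vectors, and $1_K$ for the all-ones vector. Put
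\[
\bt=\frac1n\sum_i\theta_i,\qquad \theta_i^+=\theta_i\vee\bt .
\]
We fix a constant $c_1\ge3$ and assume throughout that $\theta_{\max}\le c_1$ and $0<\beta\le1/2$. The constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $c_1$. In statements restricted to $\varepsilon\le\varepsilon_0$ they may also depend on $\varepsilon_0$. A quantity is \emph{small} if it is below a sufficiently small constant of this kind.

\section{Privacy Constraints and Statistical Utility}\label{sec:price}

\subsection{Local Privacy and Problem Statement}

A channel $Q=(f_0,f_1)$ is a pair of probability densities on a common space. On input $a\in\{0,1\}$ it outputs a draw from $f_a$. A \emph{privacy constraint} is any class $\cC$ of channels that contains one with $f_0\neq f_1$.

\begin{defn}
A mechanism is $\cC$-private if it passes the indicators $A_{ij}$, $i<j$, independently through channels $Q_{ij}\in\cC$. The channels may be chosen using public randomness that is independent of the graph.
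\end{defn}

The constraint $e^{-\varepsilon}f_0\le f_1\le e^\varepsilon f_0$, which we call pure $\varepsilon$-privacy, gives the entrywise mechanisms of \cite{CCN}.

\begin{defn}[Information function]
For $q>0$, let
\[
J_Q(q)=\int\frac{(f_1-f_0)^2}{f_0+qf_1},\qquad J(q)=\sup_{Q\in\cC}J_Q(q),\qquad \psi(q)=q^2J(q).
\]
\end{defn}

For $q\le1/2$, the quantity $J_Q(q)$ is within a factor $2$ of the Fisher information about an edge probability $q$. The function $J(q)$ is nonincreasing, and $qJ(q)$ is nondecreasing. Together with $(f_1-f_0)^2\le f_0^2+f_1^2$, this gives
\begin{equation}\label{eq:psi}
\lambda\psi(q)\le\psi(\lambda q)\le\lambda^2\psi(q)\quad(\lambda\ge1),\qquad \psi(q)\le q+q^2 .
\end{equation}

\begin{prop}\label{prop:psi}
Let $0<q\le1$ and $\tau=e^\varepsilon/(e^\varepsilon-1)^2$.
\begin{enumerate}
\item[(a)] Under $(\varepsilon,\delta)$-differential privacy, with any $\varepsilon>0$ and $\delta\in[0,1]$,
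\[
\psi(q)\asymp \delta q+\frac{q^2}{q+\tau}.
\]
\item[(b)] Under R\'enyi privacy \cite{Mi}, that is, $\mathrm D_\alpha(f_1\|f_0)\vee \mathrm D_\alpha(f_0\|f_1)\le\rho$ with $\alpha>1$ and $0<\rho\le1$,
\[
\psi(q)\asymp\rho\,q^{\alpha\wedge2},
\]
with constants depending on $\alpha$.
\item[(c)] Under $\mu$-Gaussian privacy \cite{DRS}, $\psi(q)\asymp\mu^2q^2$ if $\mu\le1$. If $\mu\ge1$, then with $\lambda=\log(1/q)$ and $\Phi$ the normal distribution function,
\[
\psi(q)\asymp q^2e^{\mu^2}\Phi(\lambda/\mu-3\mu/2)+q\,\Phi(\mu/2-\lambda/\mu).
\]
\end{enumerate}
\end{prop}

The proof is in Appendix \ref{app:psi}.

\subsection{Minimax Lower Bound under a General Privacy Constraint}

For $t>0$, define
\[
\cI(t)=\sum_{j=1}^n\psi(t\theta_j),\qquad r(t)=\sqrt{\frac{K}{\beta^2\cI(t)}},\qquad
D_t=\frac{K\operatorname{diag}\big(J(t\theta_j^+)\big)_{j\le n}}{\sum_j\theta_j^2J(t\theta_j^+)} .
\]
Thus $\cI(t)$ measures the information available about a node with degree parameter $t$, and $r(t)$ is the resulting error in one coordinate of its profile. We abbreviate $\bar\cI=\cI(\bt)$ and $\bar r=r(\bt)$.

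Fix a threshold $\theta_*\in[\bt/c_1,\wt/2]$, and let $H=\{i:\theta_i\ge\theta_*\}$. The class $\mathcal Q_n(\theta)$ consists of the pairs $(\Pi,B)$ that define a model \eqref{eq:model} and satisfy the following conditions.
\begin{enumerate}
\item[(A1)] $B_{kk}=1$, $c_1^{-1}\le B_{kl}\le c_1$, and $\|B^{-1}\|\le1/\beta$.
\item[(A2)] $c_1^{-1}I_K\preceq X^\top D_tX\preceq c_1I_K$ for all $t\in[\theta_{\min},\theta_{\max}]$.
\item[(A3)] For each $k$, some node $i\in H$ has $\pi_i=e_k$.
\end{enumerate}
As in \cite{CCN,KW}, the vector $\theta$ is held fixed in the minimax risk
\[
\mathfrak R=\inf_{\text{mechanism},\ \widehat\Pi}\ \sup_{(\Pi,B)\in\mathcal Q_n(\theta)}\E\cL(\widehat\Pi,\Pi).
\]
The infimum runs over $\cC$-private mechanisms and estimators based on their output.

\begin{rem}\label{rem:class}
Under pure privacy with $\varepsilon\le\varepsilon_0$, we have $J\asymp1/\tau$ on $(0,c_1^2]$. Up to constants, (A2) is then the condition of \cite{CCN} that $G=K\|\theta\|^{-2}X^\top X$ and $G^{-1}$ be bounded. Their pure node condition is (A3) with $\theta_*\asymp\wt$. We read their spectral assumption as $|\lambda_k(BG)|\asymp\beta$ for all $k\ge2$, which is how their proofs use it. It gives $\|B^{-1}\|\lesssim1/\beta$ and $B\succeq-CI_K$, and hence $B_{kl}\le1+C$. After adjusting constants, our class therefore contains theirs. Conversely, our least favorable configurations satisfy their assumptions (Lemma \ref{lem:adm}), so both of our bounds apply to their class.
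\end{rem}

Let $m(t)=|\{i:\theta_*\le\theta_i\le t\}|$. The rate is
\begin{equation}\label{eq:rate}
\mathcal R=\cA+\mathbf 1_{\{K\ge3\}}\min\{\cV,1\},
\end{equation}
where
\[
\cA=\frac1n\sum_{i=1}^n\min\{Kr(\theta_i),1\},\qquad
\cV=\max_{i\in H}\ r(\theta_i)\sqrt{\log(1+m(\theta_i))}.
\]
By \eqref{eq:psi}, $r$ is decreasing and $r(t/\lambda)\le\lambda r(t)$ for $\lambda\ge1$. At least half of the nodes have $\theta_i\le2\bt$. Hence
\begin{equation}\label{eq:basic}
\min\{K\bar r,1\}\le4\cA,\qquad r(\theta_i)\le c_1\bar r\quad(i\in H).
\end{equation}

\begin{thm}\label{thm:lower}
Let $\cC$ be any privacy constraint. If $\|\theta\|^2\ge100K\theta_{\max}^2$ and $\theta_{\max}^2\le1-c_1^{-1}$, then
\[
\mathfrak R\gtrsim\mathcal R .
\]
Under pure privacy with $\varepsilon\le\varepsilon_0$, the second condition can be weakened to $\theta_{\max}\le1$.
\end{thm}

The first condition ensures that $K$ balanced communities exist. The term $\cA$ comes from perturbing each profile separately. The term $\cV$ comes from rotating the whole membership simplex and hiding the pure nodes that would reveal the rotation. Appendix \ref{app:lower} gives the proof.

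\section{An Optimal Mechanism and Estimator}\label{sec:method}

\subsection{Release Mechanism}

For the pair $(i,j)$, consider the two values $q=\theta_i\theta_j$ and $q=\theta_i^+\theta_j^+$. For each value, choose a channel $Q\in\cC$ with $J_Q(q)\ge J(q)/2$. A public fair coin decides which of the two channels is used. Counting the coin as part of the output, we obtain a channel $Q_{ij}=(f_0,f_1)$ with $J_{Q_{ij}}(q)\ge J(q)/4$ at both values. In cases (a) and (c) of Proposition \ref{prop:psi}, one channel is optimal for all $q$, so the mechanism does not depend on $\theta$.

The analyst evaluates the function
\begin{equation}\label{eq:debias}
\frac{g}{J_{Q_{ij}}(q)}+\frac q{1+q},\qquad g=\frac{f_1-f_0}{f_0+qf_1},
\end{equation}
at the released symbol. Call the result $Y_{ij}$ for the first value of $q$ and $Y^+_{ij}$ for the second. The matrices $Y$ and $Y^+$ are symmetric with zero diagonal.

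\begin{lem}\label{lem:moments}
The variable \eqref{eq:debias} has mean $\Omega_{ij}$, second moment at most $C/J(q)$, and absolute value at most $C/(qJ(q))$.
\end{lem}

\begin{proof}
Write $\E_a$ for expectation under $f_a$. Then
\[
\E_1g-\E_0g=J_{Q_{ij}}(q),\qquad \E_0g+q\E_1g=0,\qquad \E_0g^2+q\E_1g^2=J_{Q_{ij}}(q).
\]
The first two identities show that \eqref{eq:debias} has mean $a$ under $f_a$. The bounds follow from the third identity and the inequalities $\Omega_{ij}\le c_1q$, $-1\le g\le1/q$, $q\le c_1^2$ and $\psi(q)\lesssim1$.
\end{proof}

\subsection{Estimation of the Membership Profiles}\label{sec:alg}

The estimator has five steps and uses a large constant $\Gamma$. If an operation is undefined, its result is set to an arbitrary fixed value.

\paragraph{Step 1: splitting.}
Assign the nodes independently and uniformly to four blocks $\cN_0,\dots,\cN_3$. Let $D_{t,b}$ be $D_t$ with the entries outside $\cN_b$ set to zero.

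\paragraph{Step 2: a coordinate system.}
Let the diagonal matrix $\hL$ contain the $K$ eigenvalues of largest modulus of $D_{\bt,0}^{1/2}Y^+D_{\bt,0}^{1/2}$. Let $\hU\in\R^{n\times K}$ contain corresponding orthonormal eigenvectors. Put
\[
R=D_{\bt,0}^{1/2}\hU,\qquad P=Y^+R .
\]

\paragraph{Step 3: regression with node-specific weights.}
For each node $i$, define $L^{(i)}\in\R^{n\times K}$ as follows. Its row $i$ is zero. For $j\ne i$, its row $j$ is the projection of $(P_{j*}-Y^+_{ji}R_{i*})\hL^{-1}$ onto the centered ball of radius $3\sqrt{c_1}\,\theta_j$. For $b\in\{1,2,3\}$, put
\[
z_i(t,b)=\big(L^{(i)\top}D_{t,b}P\big)^{-1}L^{(i)\top}D_{t,b}Y_{*i}.
\]
Compute a screening estimate $\check z_i=z_i(\theta_i,b_i)$ and a final estimate $\widehat z_i=z_i(\theta_i\wedge\bt,b_i')$, with the following choice of blocks.
\[
\begin{array}{c|cccc}
\text{block of }i&0&1&2&3\\\hline
b_i&1&1&2&2\\
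b_i'&3&3&1&3
\end{array}
\]

\paragraph{Step 4: vertices.}
If $K\ge3$, put $y_i=\check z_i/\theta_i$. For $k=1,\dots,K$, choose $j_k\in H$ to maximize
\begin{equation}\label{eq:greedy}
\|y_i\|^2+\Gamma\operatorname{dist}\big(y_i,\operatorname{conv}\{y_{j_1},\dots,y_{j_{k-1}}\}\big),
\end{equation}
where the second term is omitted for $k=1$. Let $\widehat T$ have columns $\widehat z_{j_k}/(\widehat z_{j_k}^\top\hL\widehat z_{j_k})^{1/2}$.

If $K=2$, let the columns of $\widehat T$ be the two solutions of $\theta^\top Rz=1$, $z^\top\hL z=1$.

\paragraph{Step 5: profiles.}
Let $\widehat\pi_i$ be the positive part of $\widehat T^{-1}\widehat z_i$, rescaled to sum to one.

\medskip
To see the purpose of Step 3, put $T=(X^\top R)^{-1}$. Without noise, $P=XBT^{-1}$ and $Y_{*i}=XBx_i$ off the diagonal, so $z_i(t,b)=Tx_i$. The matrix $T$ depends neither on the weights nor on the instrument $L^{(i)}$. Each node can therefore use the weights that suit its own noise.

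\subsection{Analysis of the Estimation Risk}

\begin{thm}\label{thm:upper}
Let $\cC$ be any privacy constraint, and suppose that $\bar\cI\ge c_1^{-1}\log n$. For a suitable constant $\Gamma$, the mechanism and estimator above satisfy
\[
\sup_{(\Pi,B)\in\mathcal Q_n(\theta)}\E\cL(\widehat\Pi,\Pi)\lesssim\mathcal R .
\]
Under pure privacy with $\varepsilon\le\varepsilon_0$, the condition on $\bar\cI$ can be dropped. If the conditions of Theorem \ref{thm:lower} also hold, then $\mathfrak R\asymp\mathcal R$.
\end{thm}

This estimator uses $\theta$, as the definition of $\mathfrak R$ permits. PriME does not use $\theta$, so we also give a version for its regime that needs only the released graph. Flip each indicator with probability $p=(1+e^\varepsilon)^{-1}$, obtaining $\widetilde A_{ij}$, and put $Y_{ij}=Y^+_{ij}=(\widetilde A_{ij}-p)/(1-2p)$. Then make two changes.
\begin{itemize}
\item Replace every $D_t$ by $I_n$, and omit the projection in Step 3.
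\item Let $u$ be the entrywise absolute value of the leading column of $\hU$, and put $\ell(z)=\sqrt K\,u^\top\hU\hL z/\|\hL\|$. For every $K\ge2$, use the first form of Step 4, with $y_i=\check z_i/\ell(\check z_i)$ and with $H$ replaced by $\widehat H=\{i:\ell(\check z_i)\ge\gamma\sqrt{K/n}\}$.
\end{itemize}

\begin{thm}\label{thm:free}
Consider pure privacy with $\varepsilon\le\varepsilon_0$, and let $\theta_*=\wt/c_1$. For suitable constants $\gamma$ and $\Gamma$, this version satisfies, uniformly over $\mathcal Q_n(\theta)$,
\[
\E\cL(\widehat\Pi,\Pi)\lesssim\int\min\Big\{\frac{\err}{t\wedge1},1\Big\}dF_n(t)+\frac{\err\sqrt{\log n}}K .
\]
With probability $1-O(n^{-3})$, it also satisfies
\[
\cL(\widehat\Pi,\Pi)\lesssim\int\min\Big\{\frac{\err\sqrt{1+(\log n)/K}}{t\wedge1},1\Big\}dF_n(t).
\]
\end{thm}

Theorem \ref{thm:free} is proved in Appendix \ref{app:free}.

\subsubsection{Proof of Theorem \ref{thm:upper}}\label{sec:proof}

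We first state three results, which are proved in Appendix \ref{app:upper}. Put
\[
W=D_{\bt}^{1/2}(Y^+-\Omega)D_{\bt}^{1/2},\qquad Z=(Y^+-\Omega)R,
\]
\[
\kappa_j^2=\|Z_{j*}\|^2+\sum_l(Y^+_{jl})^2\|R_{l*}\|^2,\qquad
\Xi^2=\sup_{t>0}\sum_{j\notin\cN_0}(D_t)_{jj}\kappa_j^2 .
\]
Call $t\in[\theta_{\min},\theta_{\max}]$ \emph{balanced} if $X^\top D_{t,b}X\succeq(8c_1)^{-1}I_K$ for all four blocks $b$.

\begin{lem}\label{lem:events}
Under the assumptions of Theorem \ref{thm:upper}:
\begin{enumerate}
\item[(a)] each $t\in[\theta_{\min},\theta_{\max}]$ is balanced with probability at least $1-4Ke^{-c/r(t)^2}$;
\item[(b)] $\|W\|\le C\beta\sqrt K\bar r$ with probability at least $1-n^{-3}$;
\item[(c)] $\E\,\Xi^2\lesssim(\beta K\bar r)^2$.
\end{enumerate}
\end{lem}

Let $\mathcal E_0$ be the event that $\bt$ is balanced, the bound in (b) holds, and $\Xi/\beta$ is small.

\begin{thm}\label{thm:row}
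Suppose that $K\bar r$ is small. On $\mathcal E_0$, all singular values of $T$ are of order one, and
\begin{equation}\label{eq:frame}
T^\top\hL T=B+\Delta,\qquad\|\Delta\|\lesssim\beta\sqrt K\bar r .
\end{equation}
For each $i$, $t\in[\theta_{\min},\theta_i]$ and $b\in\{1,2,3\}$, there is a random variable $\zeta\in[0,1]$ with two properties.
\begin{enumerate}
\item[(a)] Condition on the blocks and on all released symbols except those of the pairs $\{i,j\}$ with $j\in\cN_b$. Then $\zeta\le Cr(t)\sqrt{K+s}$ with probability at least $1-e^{-s}$, for every $s\ge0$.
\item[(b)] On $\mathcal E_0$, if $t$ is balanced, $r(t)$ is small and $\zeta<1$, then
\[
\|T^{-1}z_i(t,b)-x_i\|\lesssim\theta_i(\zeta+\Xi/\beta).
\]
If also $t\le\bt$, then $\Xi/\beta$ can be replaced by $\sqrt Kr(t)$.
\end{enumerate}
\end{thm}

\begin{lem}\label{lem:greedy}
Let $V\in\R^{K\times K}$ have singular values in $[1/C_1,C_1]$. Suppose that $\|y_i-Vw_i\|\le\eta$ for $i\in H$, where the $w_i$ are probability vectors that include $e_1,\dots,e_K$. If $\Gamma\ge2C_1^3$ and $\eta$ is small, then rule \eqref{eq:greedy} gives $\|w_{j_k}-e_k\|_1\lesssim\eta$ for all $k$, after relabeling. The constants depend only on $C_1$ and $\Gamma$.
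\end{lem}

\paragraph{Reductions.}
The loss is at most $2$. By \eqref{eq:basic}, we may therefore assume that $K\bar r$ is small, and also that $\cV$ is small when $K\ge3$. Since $\bar\cI\lesssim n$, we have $n^{-3}\lesssim\bar r$. Lemma \ref{lem:events} and Markov's inequality then give $\P(\mathcal E_0^c)\lesssim K\bar r$.

Let $\check\zeta_i$ and $\widehat\zeta_i$ be the variables of Theorem \ref{thm:row} for $\check z_i$ and $\widehat z_i$. We shall show that, after relabeling,
\begin{equation}\label{eq:F}
\widehat T=T(I_K+F),\qquad \E\big[\mathbf 1_{\mathcal E_0}\min\{\|F\|_{1\to1},1\}\big]\lesssim K\bar r+\mathbf 1_{\{K\ge3\}}\cV ,
\end{equation}
where $\|F\|_{1\to1}$ is the largest $\ell_1$ norm of a column.

\paragraph{The case $K=2$.}
Since $\theta^\top R=1_K^\top T^{-1}$, the linear equation in Step 4 says that $z=Tv$ with $v=(a,1-a)^\top$. By \eqref{eq:frame}, the quadratic equation becomes
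\[
2(1-B_{12})(a^2-a)+v^\top\Delta v=0 .
\]
By (A1), $|1-B_{12}|\ge\beta$. After division by $2(1-B_{12})$, the coefficients are within $O(\bar r)$ of those of $a^2-a$. The roots are thus $O(\bar r)$ and $1+O(\bar r)$, which proves \eqref{eq:F}.

\paragraph{The case $K\ge3$.}
Write $m_i=m(\theta_i)$, and note that $\sum_{i\in H}(1+m_i)^{-2}\le1$. For $i\in H$,
\[
2r(\theta_i)^{-2}\ge\cV^{-2}\log(1+m_i)+(c_1\bar r)^{-2}.
\]
By Lemma \ref{lem:events}(a) and a union bound, all $\theta_i$ with $i\in H$ are balanced, except with probability $O(K\bar r)$. Put
\[
\eta=\Xi/\beta+\max_{i\in H}\check\zeta_i,\qquad \eta'=K\bar r+\sqrt K\max_k\widehat\zeta_{j_k}.
\]
Apply Theorem \ref{thm:row}(a) to node $i$ with $s+2\log(1+m_i)$ in place of $s$. A union bound gives $\max_{i\in H}\check\zeta_i\lesssim\cV+\bar r\sqrt{K+s}$ with probability at least $1-e^{-s}$. Hence $\E\eta\lesssim K\bar r+\cV$.

The selection of $j_1,\dots,j_K$ uses only pairs of block types $00$, $01$, $02$, $11$, $22$ and $23$. The pairs joining $i$ to $\cN_{b_i'}$ have type $03$, $13$, $12$ or $33$. Theorem \ref{thm:row}(a) therefore gives
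\[
\P\big(i\text{ is selected},\ \widehat\zeta_i>C\bar r\sqrt{K+s}\big)\le e^{-s}\,\P(i\text{ is selected}).
\]
The right sides sum to at most $Ke^{-s}$. Hence $\E\max_k\widehat\zeta_{j_k}\lesssim\sqrt K\bar r$, and $\E\eta'\lesssim K\bar r$.

Now suppose that $\mathcal E_0$ holds, that all $\theta_i$ with $i\in H$ are balanced, and that $\eta+\eta'$ is small. Theorem \ref{thm:row}(b) gives $\|y_i-T\pi_i\|\lesssim\eta$ on $H$. By Lemma \ref{lem:greedy}, $\|\pi_{j_k}-e_k\|_1\lesssim\eta$. The second form of Theorem \ref{thm:row}(b) then yields
\[
\widehat z_{j_k}=\theta_{j_k}T(e_k+h_k),\qquad\|h_k\|_1\lesssim\eta+\eta'.
\]
The matrix $B$ has unit diagonal and bounded entries, so \eqref{eq:frame} gives $\widehat z_{j_k}^\top\hL\widehat z_{j_k}=\theta_{j_k}^2\{1+O(\eta+\eta')\}$. Thus $\|F\|_{1\to1}\lesssim\eta+\eta'$. If $\eta+\eta'$ is not small, then $\min\{\|F\|_{1\to1},1\}\lesssim\eta+\eta'$ holds trivially. This proves \eqref{eq:F}.

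\paragraph{Conclusion.}
Put $t_i=\theta_i\wedge\bt$ and $\eta_i=Kr(t_i)+\sqrt K\widehat\zeta_i$. On $\mathcal E_0$, if $t_i$ is balanced and $\|F\|_{1\to1}+\eta_i$ is small, then
\[
\|\widehat\pi_i-\pi_i\|_1\le\frac2{\theta_i}\big\|(I_K+F)^{-1}T^{-1}\widehat z_i-x_i\big\|_1\lesssim\min\{\|F\|_{1\to1},1\}+\eta_i .
\]
If that sum is not small, the resulting bound on $\|\widehat\pi_i-\pi_i\|_1$ is trivial. Both $\E\eta_i$ and the probability that $t_i$ is not balanced are $O(Kr(t_i))$. Therefore, with one relabeling for all nodes,
\[
\E\|\widehat\pi_i-\pi_i\|_1\lesssim\min\{Kr(\theta_i),1\}+K\bar r+\mathbf 1_{\{K\ge3\}}\cV .
\]
Averaging over $i$ and using \eqref{eq:basic} completes the proof.\qed

\section{Examples}\label{sec:examples}

\subsection*{Pure privacy with a bounded budget}

\begin{cor}\label{cor:prime}
Consider pure privacy with $\varepsilon\le\varepsilon_0$. Let $\theta_{\max}\le1$, $\theta_*=\wt/c_1$ and $\err\to0$. For all large $n$,
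\[
\mathfrak R\asymp\int\min\Big\{\frac{\err}{t\wedge1},1\Big\}dF_n(t)
+\mathbf 1_{\{K\ge3\}}\min\Big\{\frac{\err}K\max_{i\in H}\frac{\wt}{\theta_i}\sqrt{\log(1+m(\theta_i))},\,1\Big\}.
\]
\end{cor}

\begin{proof}
Here $\cI(t)\asymp t^2\|\theta\|^2/\tau$, so $Kr(t)\asymp\err\wt/t$. Replacing $t$ by $t\wedge1$ in the integral costs only a constant factor, because at least three quarters of the nodes have $\theta_i\le2\wt$. Finally, $\err\to0$ implies $\|\theta\|^2/K\to\infty$. Theorems \ref{thm:lower} and \ref{thm:upper} therefore apply.
\end{proof}

The lower bound in \eqref{eq:old} is thus valid without a shape condition, and it is sharp when $K=2$ or $K\gtrsim\sqrt{\log n}$. For fixed $K\ge3$ and comparable degrees, the rate is $\min\{\err\sqrt{\log n},1\}$, so neither bound in \eqref{eq:old} is sharp.

In the remaining examples we assume the conditions of Theorems \ref{thm:lower} and \ref{thm:upper}.

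\subsection*{Comparable degrees}
If all $\theta_i\asymp\theta_0$, then $|H|\asymp n$ and
\begin{equation}\label{eq:homog}
\mathfrak R\asymp\min\Big\{1,\frac{\sqrt K\,(K+\mathbf 1_{\{K\ge3\}}\sqrt{\log n})}{\beta\sqrt{\cI(\theta_0)}}\Big\},
\end{equation}
with $\cI(\theta_0)\asymp n\psi(\theta_0^2)$. Under pure privacy, $\cI(\theta_0)$ has its non-private order $n\theta_0^2$ exactly when $\tau\lesssim\theta_0^2$. In a sparse network this means $\varepsilon\ge\log(1/\theta_0^2)-O(1)$. For $\varepsilon\le1$, a positive $\delta$ changes the order of $\cI(\theta_0)$ exactly when $\delta\gg\varepsilon^2\theta_0^2$.

\subsection*{R\'enyi privacy}
For $1<\alpha<2$, we have $\cI(t)\asymp\rho\,t^\alpha\sum_j\theta_j^\alpha$. Degree heterogeneity therefore enters through the $\ell_\alpha$ norm of $\theta$. With comparable degrees and fixed $K,\beta,\rho$, consistent estimation is possible once the average degree $d$ satisfies
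\[
d\gg n^{1-1/\alpha}(\log n)^{1/\alpha}.
\]
A symmetric flip with parameter $\varepsilon$ has R\'enyi divergence at least $\varepsilon\tanh(\varepsilon/2)$. To meet the same constraint it needs $\varepsilon=O(1)$, and Theorem \ref{thm:lower} then forces $d\gg\sqrt n$. The optimal channel, given in Appendix \ref{app:psi}, deletes most edges and creates few false ones.

\subsection*{Heavy-tailed degrees at intermediate budgets}
Fix $1<a<2$, and let the constants depend on $a$. Let $\theta_j=\theta_0\nu_j$, where $\nu_j=\min\{(n/j)^{1/a},M\}$ and $2\le M\le n^{1/a}$, and take $\theta_*=\bt/2$. Formula \eqref{eq:homog} still holds, since $\theta_{\min}=\theta_0\asymp\bt$ and $m(2\bt)\asymp n$. Under pure privacy, with $v=\tau/\theta_0^2$,
\[
\cI(\theta_0)\asymp\theta_0^2\sum_j\min\{\nu_j,\nu_j^2/v\}\asymp n\theta_0^2\times
\begin{cases}1,&v\le1,\\ v^{1-a},&1\le v\le M,\\ M^{2-a}/v,&v\ge M.\end{cases}
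\]
The first line is the non-private expression, and the third is the expression underlying \eqref{eq:old}. At $v=M^{2-a}$ both would give $n\theta_0^2$. The true error is larger by the factor $M^{(a-1)(2-a)/2}$, as long as it stays below a constant. This factor is a power of $n$ when $M$ is.

\section{Discussion}\label{sec:disc}

An entrywise privacy constraint affects the minimax rate only through $\psi$. By \eqref{eq:psi}, this function grows at least linearly and at most quadratically. The settings of \cite{KW} and \cite{CCN} are the two extremes.

Three limitations remain. First, outside pure privacy with a bounded budget, our estimator uses $\theta$, and we do not prove that the rate can be attained without it. Corollary \ref{cor:prime} also relies on $\theta$ wherever it improves on Theorem \ref{thm:free}, for instance when $K=2$. Second, the general upper bound assumes $\bar\cI\gtrsim\log n$. Third, as in \cite{CCN}, the mechanisms act on one edge at a time. Randomizers that act on a whole adjacency list \cite{IMC} are not covered.

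\appendix

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Our priors do not depend on the mechanism. We may therefore condition on the public randomness and treat the channels as fixed. Throughout, take
\[
B=(1-\beta)1_K1_K^\top+\beta I_K .
\]
Order the nodes so that $\theta_1\ge\dots\ge\theta_n$, and give node $j$ the class $k(j)\equiv j\pmod K$. Let $\Pi^\circ$ have rows $e_{k(j)}$. Nodes outside $H$ contribute at most $\|\theta\|^2/4$ to $\|\theta\|^2$, so $|H|\ge75K$.

\subsection{Admissible configurations}

Call a membership matrix $\Pi$ \emph{admissible} if there is a doubly stochastic matrix $\mathsf M$ with
\[
|\Pi_{jk}-\Pi^\circ_{jk}|\le\tfrac38\mathsf M_{k(j),k}\quad\text{for all }j,k .
\]

\begin{lem}\label{lem:adm}
Let $w_j=w(\theta_j)>0$, where $w(x)$ is nondecreasing and $w(x)/x^2$ is nonincreasing. Put $S=\sum_jw_j$. Every admissible $\Pi$ satisfies
\begin{equation}\label{eq:bal}
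\tfrac13I_K\preceq\frac KS\sum_jw_j\pi_j\pi_j^\top\preceq2I_K .
\end{equation}
The pair $(\Pi,B)$ satisfies (A1), (A2), and the balance and spectral assumptions of \cite{CCN}. For two admissible matrices, the minimum in $\cL$ is attained by the identity permutation.
\end{lem}

\begin{proof}
We have $w_1/S\le\theta_1^2/\|\theta\|^2\le1/(100K)$. Under the cyclic assignment, the total weights of two classes differ by at most $w_1$. Each class therefore has weight between $0.99S/K$ and $1.01S/K$. The matrix $\mathsf E=\Pi-\Pi^\circ$ satisfies
\begin{equation}\label{eq:sums}
\sum_k|\mathsf E_{jk}|\le\tfrac38,\qquad\sum_jw_j|\mathsf E_{jk}|\le\tfrac38\cdot1.01\,S/K .
\end{equation}
By Cauchy--Schwarz, $\sum_jw_j(\mathsf Ev)_j^2\le(3/8)^2\,1.01\,S/K$ for unit vectors $v$. The singular values of $\sqrt{K/S}\operatorname{diag}(w)^{1/2}\Pi$ thus lie in $[0.61,1.39]$, which gives \eqref{eq:bal}.

Condition (A1) is clear, and the weights $\theta_j^2J(t\theta_j^+)$ give (A2). The weights $\theta_j^2$ give $I_K/3\preceq G\preceq2I_K$, and by \eqref{eq:sums} the sums $\sum_j\theta_j^2\Pi_{jk}$ are comparable. Since $1_K^\top G1_K=K$, Weyl's inequality gives $\lambda_1(BG)\ge(1-\beta)K+\beta/3\ge7/6$, and $\beta/3\le\lambda_k(BG)\le2\beta\le1$ for $k\ge2$.

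Finally take $w_j=1$. By \eqref{eq:sums}, columns of two admissible matrices are within $0.76n/K$ in $\ell_1$ if they have the same index, and at least $1.2n/K$ apart otherwise. The loss is a sum over columns, so the identity permutation is optimal.
\end{proof}

\begin{lem}\label{lem:chi}
Let $\Pi$ be admissible. Let $\mathsf L_i$ be the likelihood ratio of the released data when $\pi_i$ is replaced by a probability vector $\pi_i+d$. Define $\mathsf L_{i'}$ in the same way for a node $i'\ne i$, with the same $d$. Under $\Pi$,
\[
\E\,\mathsf L_i^2\le\exp\{C\|d\|^2/r(\theta_i)^2\},\qquad \E\,\mathsf L_i\mathsf L_{i'}\le1+C\|d\|^2 .
\]
\end{lem}

\begin{proof}
Fix a pair $(i,j)$, and put $q=\theta_i\theta_j$, so that $q/2\le\Omega_{ij}\le q$. Its symbol has density
\[
(1-\Omega_{ij})f_0+\Omega_{ij}f_1\gtrsim f_0+qf_1 .
\]
This uses $q\le1-c_1^{-1}$, or $f_0\asymp f_1$ under pure privacy with $\varepsilon\le\varepsilon_0$. Suppose that two alternatives shift $\Omega_{ij}$ by $h$ and $h'$. The product of their likelihood ratios for this symbol then has mean at most $1+C|hh'|J(q)$.

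Since $d\perp1_K$, moving node $i$ shifts $\Omega_{ij}$ by $q\beta\,d^\top\pi_j$. By independence, and by \eqref{eq:bal} with weights $\psi(\theta_i\theta_j)$,
\[
\log\E\,\mathsf L_i^2\lesssim\beta^2\sum_j\psi(\theta_i\theta_j)(d^\top\pi_j)^2\le2\|d\|^2/r(\theta_i)^2 .
\]
In $\E\,\mathsf L_i\mathsf L_{i'}$, only the pair $(i,i')$ contributes a factor other than one. The second bound follows because $\psi(q)\le2$.
\end{proof}

We use Assouad's method \cite[Section 2.7]{Ts} as follows. Let $\omega$ be uniform on a cube of signs that indexes matrices $\Pi^\omega$. Given $\widehat\Pi$, let $\widehat\omega$ minimize $\cL(\widehat\Pi,\Pi^\omega)$. The triangle inequality gives $\cL(\widehat\Pi,\Pi^\omega)\ge\frac12\cL(\Pi^{\widehat\omega},\Pi^\omega)$. If the data laws at neighboring sign vectors are within $1/2$ in total variation, then each sign of $\widehat\omega$ is wrong with probability at least $1/4$.

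\subsection{The term $\cA$}

Keep the nodes $1,\dots,K$ pure. For $j>K$, put $a_j=c\min\{Kr(\theta_j),1\}$ and
\[
\pi_j^\omega=\frac78e_{k(j)}+\frac1{8K}\Big\{1_K+a_j\sum_{l\le K/2}\omega_{jl}(e_{2l-1}-e_{2l})\Big\}.
\]
These matrices are admissible, with $\mathsf M=\frac13I_K+\frac2{3K}1_K1_K^\top$, and they satisfy (A3). Changing $\omega_{jl}$ moves $\pi_j$ by a vector $d$ with
\[
\|d\|\le\|d\|_1=a_j/(2K)\le c\,r(\theta_j).
\]
For small $c$, Lemma \ref{lem:chi} bounds the total variation between neighbors by $1/2$. Hence $\mathfrak R\gtrsim n^{-1}\sum_{j>K}a_j$. The omitted terms of $\cA$ are its $K$ smallest, and $n\ge100K$. Thus $\mathfrak R\gtrsim\cA$.

\subsection{The term $\cV$}

Let $K\ge3$, and write $\cV=r(t)\sqrt{\log(1+m)}$ with $t\ge\theta_*$ and $m=m(t)$. If $m<400K^2$, then \eqref{eq:basic} gives $\min\{\cV,1\}\lesssim\cA$, and we are done.

Assume now that $m\ge400K^2$, and put $M=\lfloor m/K\rfloor\ge\sqrt m$. The nodes with $\theta_*\le\theta_j\le t$ are consecutive. Each class $k$ therefore contains a set $U_k$ of $M$ such nodes. For a small $c\le1/12$, put
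\[
\sigma=c\min\{r(t)\sqrt{\log M},1\}\asymp\min\{\cV,1\}.
\]

\paragraph{Construction of the configurations.}
Form $\lfloor K/3\rfloor$ disjoint triples of communities. If $k$ lies in a triple with centroid $\bar e$, put $v_k=(1-\sigma)e_k+\sigma\bar e$. For the remaining communities put $v_k=e_k$. Let $O_\omega$ rotate the three coordinates of triple $g$ about the axis $(1,1,1)$ by the angle $\omega_g\sigma/3$, for each $g$. Let $\Pi^\omega$ have rows $O_\omega v_{k(j)}$.

Since $\|O_\omega-I_K\|\le\sigma/3$, these rows are probability vectors. The vector $O_\omega v_k-e_k$ is supported on the triple of $k$ and has norm at most $4\sigma/3\le1/8$. Hence $\Pi^\omega$ is admissible, with $\mathsf M$ averaging within triples.

Independently for each $k$, choose a uniform node of $U_k$ and replace its profile by $e_k$. The result remains admissible and satisfies (A3). We generate the data from this random matrix $\Pi$, and call their marginal law $\P_\omega$.

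\paragraph{Controlling the divergence.}
Let $\omega$ and $\omega'$ differ only in triple $g$. If the three replacements in that triple are skipped, then the two membership matrices differ by a rotation that preserves $B$. Their data laws are then equal. We can therefore pass from $\P_\omega$ to $\P_{\omega'}$ in six steps, each of which adds or removes one replacement.

Consider one step, in class $k$, and condition on the other replacements. The likelihood ratio is $M^{-1}\sum_{i\in U_k}\mathsf L_i$, with $\|d\|\le2\sigma$. Since $r(\theta_i)\ge r(t)$ on $U_k$, Lemma \ref{lem:chi} gives
\[
\chi^2\le\frac{M^{Cc^2}-1}M+C\sigma^2\le2Cc^2 .
\]
Here we used $M^x-1\le xM$ for $x\in[0,1]$. For small $c$, each step has total variation at most $1/12$. Thus $\|\P_\omega-\P_{\omega'}\|_{\mathrm{TV}}\le1/2$.

\paragraph{Separation of the configurations.}
Changing $\omega_g$ moves every row of $\Pi^\omega$ in triple $g$ by Euclidean distance $2\sqrt{2/3}\,(1-\sigma)\sin(\sigma/3)\ge\sigma/3$. It therefore contributes at least $0.99\sigma/K$ to the loss. Since $\lfloor K/3\rfloor\ge K/5$, Assouad's method gives $\E\cL(\widehat\Pi,\Pi^\omega)\ge\sigma/50$. On the other hand, $\cL(\Pi,\Pi^\omega)\le4\sigma K/n\le\sigma/100$. Hence $\mathfrak R\ge\sigma/100$, which completes the proof.\qed

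\section{Analysis of the Estimator}\label{app:upper}

We use two matrix inequalities.
\begin{itemize}
\item Let an $n\times n$ symmetric matrix have independent centered entries on and above the diagonal, bounded by $\sigma_*$. If the variances in each row sum to at most $\sigma^2$, then its norm exceeds $C\sigma+s$ with probability at most $ne^{-cs^2/\sigma_*^2}$ \cite[Corollary 3.12 and Remark 3.13]{BvH}.
\item Consider a sum of independent positive semidefinite $K\times K$ matrices, each of norm at most $b$. If its mean has least eigenvalue at least $\lambda$, then the least eigenvalue of the sum is below $\lambda/2$ with probability at most $Ke^{-\lambda/(8b)}$ \cite[Theorem 1.1]{Tr}.
\end{itemize}

\subsection{Proof of Lemma \ref{lem:events}}

For every $j$,
\[
t^2\theta_j^2J(t\theta_j^+)\le\psi(t\theta_j)\le\psi(t\theta_j^+),
\]
and these three quantities agree within a factor $4$ when $\theta_j\ge\bt/2$. The degree parameters of those nodes sum to at least $n\bt/2$. By \eqref{eq:psi}, they contribute at least $n\psi(t\bt/2)\ge n\psi(t\bt)/4$ to $\cI(t)$. Every other node has $\psi(t\theta_j^+)=\psi(t\bt)$. The three sums over $j$ are therefore comparable, and
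\begin{equation}\label{eq:D}
\sum_j\psi(t\theta_j^+)\asymp\cI(t),\qquad (D_t)_{jj}\asymp\frac K{\cI(t)}\,\frac{\psi(t\theta_j^+)}{(\theta_j^+)^2}.
\end{equation}

\paragraph{Part (a).}
By \eqref{eq:D}, for $t\le\theta_{\max}$,
\begin{equation}\label{eq:leverage}
(D_t)_{jj}\|x_j\|^2\lesssim K/\cI(t)\le r(t)^2 .
\end{equation}
By (A2), $\E X^\top D_{t,b}X\succeq(4c_1)^{-1}I_K$. Apply the second matrix inequality to each block.

\paragraph{Part (b).}
Put $u_j=\psi(\bt\theta_j^+)$ and $q=\theta_j^+\theta_l^+$. By \eqref{eq:psi},
\begin{equation}\label{eq:q}
\psi(q)\ge u_l\,\theta_j^+/\bt\ge u_l ,
\end{equation}
and likewise $\psi(q)\ge u_j$. Lemma \ref{lem:moments} and \eqref{eq:D} give
\[
\operatorname{Var}W_{jl}\lesssim\frac{K^2}{\bar\cI^2}\frac{u_ju_l}{\psi(q)}\le\frac{K^2}{\bar\cI^2}u_l,\qquad
|W_{jl}|\lesssim\frac K{\bar\cI}\frac{\sqrt{u_ju_l}}{\psi(q)}\le\frac K{\bar\cI}.
\]
The deterministic diagonal of $W$ obeys the same entrywise bound. Since $\sum_lu_l\asymp\bar\cI$, the first matrix inequality gives, with probability at least $1-n^{-3}$,
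\[
\|W\|\lesssim K\bar\cI^{-1/2}+K\bar\cI^{-1}\sqrt{\log n}\lesssim\beta\sqrt K\bar r .
\]
Under pure privacy with $\varepsilon\le\varepsilon_0$, we use the symmetric flip. Then $|Y^+_{jl}|\lesssim\sqrt\tau$ and $(D_t)_{jj}\asymp K/\|\theta\|^2$. Without any condition on $\bar\cI$, the same inequality gives
\begin{equation}\label{eq:Wpure}
\|W\|\lesssim K\sqrt{n\tau}/\|\theta\|^2\asymp\beta\sqrt K\,r(\wt)\le\beta\sqrt K\bar r .
\end{equation}

\paragraph{Part (c).}
Condition on the blocks and on the symbols inside $\cN_0$. This fixes $R$, which is supported on $\cN_0$. For $j\notin\cN_0$, the variables $Y^+_{jl}$ with $l\in\cN_0$ keep their original independent laws. Lemma \ref{lem:moments}, \eqref{eq:D} and \eqref{eq:q} give $(D_{\bt})_{ll}\E(Y^+_{jl})^2\lesssim K\bt\theta_j^+/\bar\cI$. Since $\sum_l\|\hU_{l*}\|^2=K$,
\[
\E\kappa_j^2\lesssim K^2\,\bt\,\theta_j^+/\bar\cI .
\]
For integers $s\ge0$, let $\mathcal D_s=\{j:2^s\le\theta_j^+/\bt<2^{s+1}\}$. On $\mathcal D_s$, the values $\psi(t\theta_j^+)$ agree within a factor $4$. By \eqref{eq:D},
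\[
(D_t)_{jj}\lesssim\frac K{|\mathcal D_s|(\theta_j^+)^2}\qquad(j\in\mathcal D_s).
\]
The right side does not depend on $t$. Therefore $\E\,\Xi^2\lesssim(K^3/\bar\cI)\sum_s2^{-s}\lesssim(\beta K\bar r)^2$.\qed

\subsection{Proof of Theorem \ref{thm:row}}\label{app:row}

\paragraph{The coordinate system.}
Work on $\mathcal E_0$, and put $X_0=D_{\bt,0}^{1/2}X$. Its singular values lie in $[(8c_1)^{-1/2},c_1^{1/2}]$. The matrix in Step 2 equals $X_0BX_0^\top+W_0$, where $W_0$ is the restriction of $W$ to $\cN_0$. Weyl's inequality gives $\|\hL^{-1}\|\lesssim1/\beta$.

Let $\mathsf P$ project onto the orthogonal complement of the range of $X_0$. Then $\mathsf P\hU=\mathsf PW_0\hU\hL^{-1}$ has norm $O(\sqrt K\bar r)$. Hence $T^{-1}=X_0^\top\hU$ has singular values of order one, and $\|T\|\le2.9\sqrt{c_1}$. Expanding $\hL=\hU^\top(X_0BX_0^\top+W_0)\hU$ gives \eqref{eq:frame}, with $\Delta=T^\top\hU^\top W_0\hU T$. It follows that
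\[
T_1:=BT^{-1}\hL^{-1}=T^\top-\Delta T^{-1}\hL^{-1}
\]
has singular values of order one, and $\|T_1\|\le3\sqrt{c_1}$.

\paragraph{The instrument.}
Write $L=L^{(i)}$, and let $D$ be $D_{t,b}$ with its $i$th entry set to zero. If $t$ is balanced and $r(t)$ is small, then \eqref{eq:leverage} shows that the eigenvalues of $X^\top DX$ are of order one.

We have $P=XBT^{-1}+Z$. Before projection, row $j$ of $L$ therefore equals
\[
x_j^\top T_1+(Z_{j*}-Y^+_{ji}R_{i*})\hL^{-1}.
\]
The first term lies in the ball onto which we project. Hence $\|L_{j*}-x_j^\top T_1\|\lesssim\kappa_j/\beta$, and
\begin{equation}\label{eq:inst}
\|D^{1/2}(L-XT_1)\|\lesssim\Xi/\beta,\qquad\|D^{1/2}Z\|\le\Xi .
\end{equation}
Since $\Xi/\beta$ is small, $\|D^{1/2}L\|\le C_2$ for a constant $C_2$, and $L^\top DX$ has a bounded inverse.

\paragraph{The error.}
Put $\xi=L^\top D(Y-\Omega)_{*i}$. We have the exact identities
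\begin{align*}
L^\top DP\,\{z_i(t,b)-Tx_i\}&=\xi-L^\top DZTx_i,\\
L^\top DP&=(L^\top DX+L^\top DZTB^{-1})\,BT^{-1}.
\end{align*}
The matrix $L^\top DZTB^{-1}$ has small norm. Thus $L^\top DP$ is invertible, and
\begin{equation}\label{eq:rowbound}
\|B\{T^{-1}z_i(t,b)-x_i\}\|\lesssim\|\xi\|+\theta_i\|D^{1/2}Z\| .
\end{equation}
If $t\le\bt$, then \eqref{eq:D} gives $D_t\preceq C(\bar\cI/\cI(t))D_{\bt}$. In that case,
\[
\|D^{1/2}Z\|\lesssim\frac{r(t)}{\bar r}\|W\|\lesssim\beta\sqrt Kr(t).
\]
On the whole probability space, define
\[
\zeta=\min\{\|\xi\|/(\beta\theta_i),1\}\cdot\mathbf 1\{\|D^{1/2}L\|\le C_2\}.
\]
Part (b) now follows from $\|B^{-1}\|\le1/\beta$.

\paragraph{The noise.}
The rows of $L$ in $\cN_b$ do not involve the pairs $\{i,j\}$ with $j\in\cN_b$. They are therefore fixed under the conditioning in part (a), and we may assume $\|D^{1/2}L\|\le C_2$.

Since $t\le\theta_i$, we have $J(t\theta_j^+)\le(\theta_i/t)J(\theta_i\theta_j)$. By \eqref{eq:D},
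\[
\frac{D_{jj}}{J(\theta_i\theta_j)}\lesssim\frac{Kt\theta_i}{\cI(t)}\le\beta^2\theta_i^2r(t)^2 .
\]
For a unit vector $v$, the variable $v^\top\xi=\sum_jD_{jj}(Lv)_j(Y_{ji}-\Omega_{ji})$ is a sum of independent centered terms. By Lemma \ref{lem:moments}, its variance is $O(\beta^2\theta_i^2r(t)^2)$. Since $|(Lv)_j|\lesssim\theta_j$, each term is $O(\beta^2\theta_ir(t)^2)$.

Apply Bernstein's inequality on a $1/2$-net of the sphere with at most $5^K$ points. With probability at least $1-e^{-s}$,
\[
\|\xi\|\lesssim\beta\theta_i\{r(t)\sqrt{K+s}+r(t)^2(K+s)\}.
\]
If $r(t)\sqrt{K+s}\le1$, the first term dominates. Otherwise part (a) follows from $\zeta\le1$.\qed

\subsection{Proof of Lemma \ref{lem:greedy}}

Let $v_k=Ve_k$, and let $f$ be the objective \eqref{eq:greedy} at some step. It is the sum of $\|y\|^2$ and a convex function, and it is $C$-Lipschitz on the ball of radius $C_1+1$. For a probability vector $w$,
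\[
f(Vw)\le\sum_kw_kf(v_k)-\frac12\sum_{k,l}w_kw_l\|v_k-v_l\|^2\le\max_kf(v_k)-C_1^{-2}(1-\|w\|^2).
\]
Every vertex is within $\eta$ of a candidate. The selected node $j$ therefore satisfies $f(Vw_j)\ge\max_kf(v_k)-2C\eta$. Hence
\[
1-\max_k(w_j)_k\le1-\|w_j\|^2\lesssim\eta .
\]
Thus $w_j$ is within $O(\eta)$ of a basis vector in $\ell_1$. The constant does not depend on the step.

It remains to show that no vertex is selected twice. A candidate within $O(\eta)$ of a vertex already found has objective at most $C_1^2+O(\eta)$. A vertex not yet found has distance at least $1/C_1$ from the convex hull of the other vertices. Its pure candidate has objective at least $\Gamma/C_1-O(\eta)\ge2C_1^2-O(\eta)$. For small $\eta$, each step therefore finds a new vertex.\qed

\subsection{Proof of Theorem \ref{thm:free}}\label{app:free}

Put $\tilde r=r(\wt)\asymp\err/K$. Both claims are trivial unless $\tilde r(K+\sqrt{\log n})$ is small, so we assume this.

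Replacing $I_n$ by $\lambda I_n$ multiplies $\hL$ by $\lambda$ and every $z_i$ by $\lambda^{-1/2}$. It changes neither $y_i$ nor the output, provided the threshold in $\widehat H$ is rescaled. For the analysis we may therefore take $D_t=K\|\theta\|^{-2}I_n$ and $\widehat H=\{i:\ell(\check z_i)\ge\gamma\wt\}$.

\paragraph{Row bounds.}
Bound \eqref{eq:Wpure} applies. Also $K/\|\theta\|^2\lesssim\err/\sqrt n$. By the second matrix inequality, $X^\top D_{t,b}X\succeq cI_K$ for all four blocks, even after one node is removed. These events hold with probability $1-O(n^{-3})$, and we work on them.

The first paragraph of Appendix \ref{app:row} applies with $\tilde r$ in place of $\bar r$, and with different constants. There is no projection now, and $\|Y_{*i}\|\lesssim\sqrt{n\tau}$. In place of \eqref{eq:inst}, we thus obtain directly from \eqref{eq:Wpure}
\[
\|D^{1/2}(L-XT_1)\|\lesssim\sqrt K\tilde r,\qquad\|D^{1/2}Z\|\lesssim\beta\sqrt K\tilde r .
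\]
Hence \eqref{eq:rowbound} holds for every node.

The entries of $Y$ are $O(\sqrt\tau)$, so we use Hoeffding's inequality in place of Bernstein's. Under the same conditioning, and on the event $\|D^{1/2}L\|\le C_2$, it gives $\|\xi\|\lesssim\beta\wt\tilde r\sqrt{K+s}$ with probability at least $1-e^{-s}$. For either estimate $z$ of node $i$, we then have
\begin{equation}\label{eq:freerow}
\|B(T^{-1}z-x_i)\|\lesssim\beta\tilde r\big(\wt\sqrt{K+s}+\theta_i\sqrt K\big).
\end{equation}

\paragraph{The normalizer.}
Put $a=X_01_K$, so that $\|a\|^2\asymp K$. By (A1), $(X_0BX_0^\top)_{jl}\asymp a_ja_l$ and $(X_0B)_{jk}\asymp a_j$. Since $\|W_0\|$ is small, $\|\hL\|\asymp K$ and
\[
K\asymp|\hU_{*1}^\top X_0BX_0^\top\hU_{*1}|\lesssim(u^\top a)^2\le\|a\|^2 .
\]
Thus $u^\top a\asymp\sqrt K$. From $\hU\hL T=X_0B+W_0\hU T$, we get $\ell_k:=\ell(Te_k)\asymp1$ for every $k$. Moreover, \eqref{eq:frame} gives $|\ell(Th)|\lesssim\|\hL Th\|\lesssim\|Bh\|$ for all $h\in\R^K$.

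\paragraph{The vertex search.}
With probability $1-O(n^{-3})$, bound \eqref{eq:freerow} holds with $s=4\log n$ for all $2n$ estimates. Then $|\ell(\check z_i)-\ell(Tx_i)|$ is a small multiple of $\theta_i+\wt$, while $\ell(Tx_i)\asymp\theta_i$. For a small constant $\gamma$, the set $\widehat H$ therefore contains $H$, and all its members have $\theta_i\gtrsim\wt$.

Let $V$ have columns $Te_k/\ell_k$, and let $w_i$ be the probability vector proportional to $(\ell_k\Pi_{ik})_k$. For $i\in\widehat H$,
\[
\|y_i-Vw_i\|\lesssim\tilde r\sqrt{K+\log n}.
\]
Lemma \ref{lem:greedy} and $\ell_k\asymp1$ give $\|\pi_{j_k}-e_k\|_1\lesssim\tilde r\sqrt{K+\log n}$.

\paragraph{Conclusion.}
The selection uses the same block types as in Section \ref{sec:proof}. The rest of that proof therefore applies, with $\eta=\tilde r\sqrt{K+\log n}$ and with \eqref{eq:freerow} in place of Theorem \ref{thm:row}. The final estimates of the selected nodes contribute $O(K\tilde r)$ in expectation. The estimate of node $i$ contributes $O(\min\{K\tilde r(1+\wt/\theta_i),1\})$. Averaging over $i$ gives the first claim. Using \eqref{eq:freerow} with $s=4\log n$ throughout replaces $K\tilde r$ by $\tilde r\sqrt{K(K+\log n)}$, which gives the second claim.\qed

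\section{Proof of Proposition \ref{prop:psi}}\label{app:psi}

The integrand of $J_Q(q)$ is jointly convex and homogeneous of degree one in $(f_0,f_1)$. Thus $J_Q(q)$ is an $f$-divergence, and it cannot increase under post-processing.

\paragraph{Part (a).}
Consider the channel that, with probability $\delta$, reveals its input and marks it as revealed. Otherwise it flips the input with probability $p=(1+e^\varepsilon)^{-1}$. This channel is $(\varepsilon,\delta)$-private, and every $(\varepsilon,\delta)$-private channel with binary input is a post-processing of it \cite{KOV}. Hence
\[
J(q)=\delta\Big(1+\frac1q\Big)+(1-\delta)(1-2p)^2\Big\{\frac1{p+q(1-p)}+\frac1{1-p+qp}\Big\}.
\]
The identities $\tau=p(1-p)/(1-2p)^2$ and $(1-2p)^{-2}=1+4\tau$ give $J(q)\asymp\delta/q+1/(q+\tau)$.

\paragraph{Part (b).}
Put $u=f_1/f_0$ and $h(u)=u^\alpha-1-\alpha(u-1)$. The constraint gives $\E_0h(u)\le e^{(\alpha-1)\rho}-1\lesssim\rho$. We have $h(u)\asymp(u-1)^2$ on $[0,2]$ and $h(u)\asymp u^\alpha$ on $[2,\infty)$. With $s=(2-\alpha)_+$, the inequality $1+qu\ge(qu)^s$ yields
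\[
\frac{(u-1)^2}{1+qu}\lesssim q^{-s}h(u).
\]
Taking expectations gives $J(q)\lesssim\rho q^{-s}$.

For $\alpha\ge2$, the flip with $\varepsilon=\sqrt{2\rho/\alpha}$ attains this order. It meets the constraint because pure $\varepsilon$-privacy implies $\mathrm D_\alpha\le\alpha\varepsilon^2/2$ \cite{BS}.

For $\alpha<2$, put $a=(\alpha-1)\rho q^{\alpha-1}/2$. Report an edge with probability $a$ if it is present, and with probability $aq/2$ if it is absent. Then
\[
\sum f_1^\alpha f_0^{1-\alpha}\le1+a(2/q)^{\alpha-1}\le1+(\alpha-1)\rho,\qquad \frac{f_0}{f_1}\le\frac1{1-a}\le e^\rho .
\]
Both divergences are therefore at most $\rho$. The output ``edge'' alone gives $J_Q(q)\ge a/(6q)\asymp\rho q^{\alpha-2}$.

\paragraph{Part (c).}
By Blackwell's theorem, every $\mu$-Gaussian private channel is a post-processing of the pair $N(0,1)$, $N(\mu,1)$; see \cite{DRS}. For this pair,
\[
\mu^2\wedge1\lesssim\tfrac12\|f_1-f_0\|_1^2\le J(1)\le J(q)\le e^{\mu^2}-1 .
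\]
This settles the case $\mu\le1$. For $\mu\ge1$, both $J(q)$ and $\E_0[u^2/(1+qu)]$ are bounded below by a constant, the latter by Jensen's inequality. Since $(u-1)^2\le u^2+1$ and $u^2\le2(u-1)^2+2$, the two are comparable. Thus
\[
J(q)\asymp\E_0[u^2;\,u\le1/q]+q^{-1}\P_1(u>1/q).
\]
Evaluating the two Gaussian integrals gives the stated formula.\qed

\end{document}
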